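\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage{natbib,booktabs,graphicx,algorithm,algpseudocode,fullpage,hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\bm W}
\newcommand{\U}{\bm U}
\newcommand{\x}{\bm x}
\newcommand{\g}{\bm g}
\newcommand{\e}{\bm e}
\newcommand{\uu}{\bm u}
\newcommand{\id}{\mathbbm 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\regret}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\Draw}{\mathrm{Draw}}
\newcommand{\Update}{\mathrm{Update}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exploiting the Surrogate Gap with Almost No Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much randomness is needed for small surrogate regret in online classification with $K$ classes. Against an oblivious adversary, about $\log_2K$ random bits \emph{in total} are necessary and sufficient, even with bandit feedback, whatever the horizon $T$ and the dimension. For the logistic loss, $\lceil\log_2K\rceil+9$ bits give $O(K)$ regret in the bandit setting, while every learner with at most $\log_2K-3$ bits has linear regret. For the hinge and smooth hinge losses, $(1+o(1))\log_2K$ bits give regret polylogarithmic in $T$. More generally, for any finite class of classifiers, $O(\log(K/\varepsilon))$ bits let a bandit learner come within a factor $1+\varepsilon$ of the best classifier, up to an additive term logarithmic in $T$. Against an adaptive adversary, polylogarithmic hinge regret takes $\Theta(\sqrt T)$ bits with full information and $\widetilde\Theta(T^{2/3})$ bits with bandit feedback, which are the regret rates of the \textsc{Perceptron} and the \textsc{Banditron}. Our main technique is an online derandomization whose cost is paid by the gap between the surrogate loss and the zero-one loss. The bandit algorithms are not computationally efficient.
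\end{abstract}

\section{Introduction}

An online multiclass classifier sees a feature vector $\x_t\in\reals^d$, names one of $K$ labels, and is charged a mistake if this is not the true label $y_t$. With full information it then sees $y_t$. With bandit feedback it only learns whether it was right. The usual guarantee compares the number of mistakes $M_T$ with a convex surrogate loss $\ell_t$ of a linear predictor $\U$:
\[
\E[M_T]=\sumT\ell_t(\U)+\regret_T .
\]

\citet{vdh2020} observed that a randomized prediction can have expected zero-one loss well below the surrogate loss, and that this gap can pay for learning. The resulting algorithm, \textsc{Gaptron}, lowers the regret $\regret_T$ from the $O(\sqrt T)$ of the \textsc{Perceptron} \citep{rosenblatt} to a constant. With bandit feedback it lowers the regret from the $O(T^{2/3})$ of the \textsc{Banditron} \citep{kakade} to $O(\sqrt T)$. That paper counts randomization among the algorithm's main drawbacks, and notes that bandit feedback makes it unavoidable. Since \textsc{Gaptron} may toss coins in every round, we ask how much of this randomness is needed.

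We answer the question for both kinds of feedback and for both oblivious and adaptive adversaries; see Table~\ref{tab:overview}. The central case is bandit feedback with an oblivious adversary. For this case we introduce \textsc{Seedtron}, a fixed list of $O(K)$ deterministic bandit learners, one of which is picked at random before the first round. Its logistic regret is $O(K\|\U\|^2)$ on every sequence with bounded features, while every list of at most $K/8$ learners has linear regret. A refinement handles the hinge losses and, in fact, arbitrary classes of classifiers. Against adaptive adversaries the picture changes: the regret that \textsc{Gaptron} removes from the bounds of the \textsc{Perceptron} and the \textsc{Banditron} has to be paid in random bits.

The difficulty with bandit feedback is coordination. The learners on the list must divide the exploration among themselves, and the adversary knows what each will do. But they receive different feedback, so none knows the state of another. We coordinate them through the features, which they all see. In each round they compute common substitutes for their random draws, chosen to be good for a weighted mixture of all possible label histories. The price is the code length of the true labels, divided among the learners. The logistic loss is such a code length, so the surrogate gap covers the price. The hinge loss is not, and there we make the learners' states compressible and encode those instead.

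\begin{table}[t]
\caption{Total number of random bits needed for small surrogate regret. The dependence on the norms of the features and the comparator is given in the theorems. The hinge rows also hold for the smooth hinge loss. The notation $\widetilde O$ hides powers of $\ln(KT)$.}
\label{tab:overview}
\centering
\resizebox{\textwidth}{!}{\begin{tabular}{lllllllc}
\toprule
Feedback & Adversary & Loss & Enough bits & Regret & Too few bits & Regret & Theorem\\
\midrule
full & oblivious & hinge & $\lceil\log_2K\rceil$ & $O(K)$ & $\lceil\log_2K\rceil-1$ & $\Omega(\sqrt T)$ & \ref{th:fullobl}\\
bandit & oblivious & logistic & $\lceil\log_2K\rceil+9$ & $O(K)$ & $\log_2K-3$ & $\Omega(T)$ & \ref{th:logistic}, \ref{th:lower}\\
bandit & oblivious & hinge & $\log_2(K\ln K)+O(1)$ & $\widetilde O(K^5)$ & $\log_2K-3$ & $\Omega(T)$ & \ref{th:hinge}, \ref{th:lower}\\
full & adaptive & hinge & $O(\sqrt T\,K\ln K)$ & $O(K)$ & $o(\sqrt T\,K\ln K)$ & $\Omega(\sqrt T)$ & \ref{th:fullada}\\
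bandit & adaptive & hinge & $\widetilde O(K^{7/3}T^{2/3})$ & $\widetilde O(K^3)$ & $o(T^{2/3})$ & $\Omega(T^{2/3})$ & \ref{th:banditada}\\
\bottomrule
\end{tabular}}
\end{table}

Later work on the surrogate gap places no limit on randomness. \citet{vdh2021} treat feedback graphs and high probability bounds, and \citet{sakaue} treat structured prediction. \citet{shibukawa} obtain $O(\sqrt{KT})$ bandit regret for the logistic loss and leave open whether $\sqrt T$ can be improved. \textsc{Gaptron} has a horizon-free bandit bound for this loss, but it is exponential in the norm of the comparator. At the other extreme, \citet{filmus} show that the optimal deterministic bandit mistake bound with $N\ge K$ experts is $\Theta(K(L^\star+\log(N/K)+1))$, where $L^\star$ is the number of mistakes of the best expert.

Algorithms whose number of random bits does not grow with the input are called \emph{barely random} \citep{reingold}. The closest result is due to \citet{cosson}, who show that $O(\log n)$ bits suffice for metrical task systems on $n$ points. There every copy of the algorithm sees the whole input and can simulate the other copies, which is exactly what bandit feedback prevents. A union bound over inputs in the style of \citet{newman}, used for bandits by \citet{bubeck}, gives a seed length that grows with $T$ and with the number of possible feature vectors. Our derandomization is an online form of the method of conditional expectations \citep{raghavan}. The learner we derandomize is a version of \textsc{Exp4} \citep{auer} that never plays unlikely labels, a device from the literature on first-order bounds \citep{allenberg,allenzhu,marinov}.

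\section{Preliminaries}

\paragraph{Notation.} Let $[K]=\{1,\dots,K\}$ with $K\ge2$, let $(z)_+=\max\{z,0\}$, and let $\e_a$ be a standard basis vector. A matrix $\W\in\reals^{K\times d}$ has rows $\W^a$ and Frobenius norm $\|\W\|$. The score of label $a$ in round $t$ is $\langle\W^a,\x_t\rangle$. The \emph{top label} is the one with the largest score, with ties broken in a fixed way. The margin of $y$ is
\[
\mu_t(\W,y)=\langle\W^y,\x_t\rangle-\max_{a\ne y}\langle\W^a,\x_t\rangle ,
\]
and $\mu_t^\star(\W)\ge0$ is the margin of the top label. Every other label has margin at most $-\mu_t^\star(\W)$.

For a prior $\pi_1$ and a distribution $\rho$, let $\KL(\rho)$ be the relative entropy of $\rho$ with respect to $\pi_1$. We often use the change of measure inequality
\begin{equation}\label{eq:dv}
\E_{h\sim\rho}[F(h)]\le\KL(\rho)+\ln\int e^{F(h)}\,\pi_1(dh),
\end{equation}
valid for all measurable $F$ that are bounded above.

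\subsection{Multiclass Classification with Few Random Bits}

Throughout, $\|\x_t\|\le X$ and $X$ is known. A \emph{learner with $m$ seeds} is a list of $m$ deterministic learners, one of which is chosen uniformly at random and then followed in all rounds. A learner with $r$ random bits is a learner with $2^r$ seeds. We write $M_T^i$ for the number of mistakes of seed $i$.

An \emph{oblivious} adversary knows the list and fixes the sequence $(\x_t,y_t)_{t\le T}$ in advance, so that $\E[M_T]=\frac1m\sum_iM_T^i$. An \emph{adaptive} adversary may also use the predictions of rounds $1,\dots,t-1$ to choose $(\x_t,y_t)$. In that case we set
\[
\regret_T^{\rm ad}=\E\Big[M_T-\min_{\|\U\|\le D}\sumT\ell_t(\U)\Big]
\]
and assume that the learner knows $D$ and $T$.

With $\mu=\mu_t(\U,y_t)$, the hinge loss is $(1-\mu)_+$. The smooth hinge loss is $1-2\mu$ for $\mu\le0$ and $(1-\mu)_+^2$ for $\mu>0$. The logistic loss is $\log_2\sum_a\exp\langle\U^a-\U^{y_t},\x_t\rangle\ge\log_2(1+e^{-\mu})$. Taking tangents at $\mu=0$ shows that the last two losses dominate the hinge losses of $2\U$ and $\U/(2\ln2)$ respectively. Hence each of our upper bounds for the hinge loss also holds for the other two, after doubling the norm of the comparator.

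\section{\textsc{Seedtron}}\label{sec:alg}

An \emph{expert} $h$ maps a feature vector to a label or to the symbol $*$, which stands for a uniform guess. Accordingly, for $a,b\in[K]$ let $\xi(b,a)=\id[a=b]$ and $\xi(*,a)=1/K$. We measure experts with the losses
\[
\lambda_{v,w}(b,y)=\begin{cases}0&\text{if }b=y,\\ v&\text{if }b\in[K]\setminus\{y\},\\ 1-w/K&\text{if }b=*.\end{cases}
\]
Fix a prior $\pi_1$ on a measurable family of experts and a parameter $\alpha\in(0,\frac18]$. Set
\[
\tau=\alpha/K,\qquad\eta=\alpha^2/K,\qquad\lambda=\lambda_{(1-\alpha)^{-2},\,3/4}.
\]

We first describe the \emph{base learner}, whose state is a distribution $\pi$ over experts. Given $\x$, let $p(a)=\int\xi(h(\x),a)\,\pi(dh)$. Call $a$ \emph{active} if $p(a)\ge\tau$, and let $q$ be $p$ conditioned on the active labels. Split $[0,1)$ into consecutive half-open intervals of lengths $q(1),\dots,q(K)$, and let $\Draw(\pi,\x,u)$ be the label whose interval contains $u$. For an active label $a$ and $b\in[K]\cup\{*\}$, define the \emph{charge}
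\[
c(b,a)=\frac{\xi(b,a)}{p(a)-\eta\,\xi(b,a)} .
\]
After a mistake with label $a$ the state becomes
\[
\Update(\pi,\x,a)(dh)=\frac{\pi(dh)}{(1-\eta)\,\big(1+\eta\,c(h(\x),a)\big)} .
\]
This is a probability distribution because $(1+\eta c(b,a))^{-1}=1-\eta\,\xi(b,a)/p(a)$.

\begin{lemma}\label{lem:base}
The base learner has the following properties.
\begin{enumerate}
\item[(i)] For active $a$ and $b\in[K]$ we have $0\le c(b,a)\le\frac{\id[a=b]}{(1-\alpha)p(a)}\le\frac{2K}\alpha$, \ $0\le c(*,a)\le\frac2\alpha$, and $q(a)c(*,a)\le\frac2K$.
\item[(ii)] For $b\in[K]\cup\{*\}$ and $y\in[K]$ we have $\E_{a\sim q}\big[\id[a\ne y]\,c(b,a)\big]\le\lambda(b,y)$.
\item[(iii)] Suppose that $J$ updates are applied to $\pi_1$ and that the $j$th charges $c_j(h)$ to expert $h$. Then for every $\rho$ we have $\eta J\le\KL(\rho)+\E_{h\sim\rho}\sum_{j=1}^J\ln(1+\eta c_j(h))$.
\end{enumerate}
\end{lemma}

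Part (iii) holds however the predictions are chosen. Randomness enters only through part (ii), to keep good experts from being overcharged. It is enough to achieve this on average over the seeds.

\begin{algorithm}[t]
\caption{\textsc{Seedtron}}\label{alg:seedtron}
\begin{algorithmic}[1]
\Require Prior $\pi_1$, forecasts $f_h$, parameter $\alpha$, integers $m\ge k\ge1$
\State Pick $i\in[m]$ uniformly at random and set $\pi=\pi_1$ \Comment{the only random step}
\For{$t=1,2,\dots$}
\State Receive $\x_t$
\State Let $\uu_t\in[0,1)^m$ be the lexicographically first minimizer of $\Phi_t$ in \eqref{eq:phi}
\State Predict $a_t=\Draw(\pi,\x_t,u_t^i)$
\State If $a_t$ is wrong, replace $\pi$ by $\Update(\pi,\x_t,a_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

To this end, equip each expert with a forecast $f_h(\cdot\mid\x)$, which is a distribution on $[K]$. Suppose that seed $i$ uses the number $u_s^i$ in round $s$. Given $\x_1,\dots,\x_t$ and $\uu_1,\dots,\uu_t$, a hypothetical label string $z\in[K]^t$ determines the run of every seed. Let $a_s^i(z)$ be the prediction of seed $i$ in round $s$ of this run, and let $c_s^i(h,z)$ be its charge $c(h(\x_s),a_s^i(z))$. Both depend on $z$ only through $z_1,\dots,z_{s-1}$. Define
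\begin{equation}\label{eq:phi}
\Phi_t=\binom mk^{-1}\sum_{\substack{I\subseteq[m]\\|I|=k}}\ \sum_{z\in[K]^t}\int\prod_{s=1}^t\Bigg(f_h(z_s\mid\x_s)\prod_{i\in I}\frac{1+\eta\,\id[a_s^i(z)\ne z_s]\,c_s^i(h,z)}{\exp\big(\eta\,\lambda(h(\x_s),z_s)\big)}\Bigg)\pi_1(dh).
\end{equation}
As a function of $\uu_t$, this potential is constant on each box of a finite partition into half-open boxes, so Algorithm~\ref{alg:seedtron} is well defined. The potential involves no feedback. Therefore all seeds compute the same $\uu_t$.

\begin{lemma}\label{lem:main}
For every sequence, every $T$, every $\rho$, and every set $I$ of $k$ seeds, Algorithm~\ref{alg:seedtron} satisfies
\[
\frac1k\sum_{i\in I}M_T^i\le\sumT\E_{h\sim\rho}\Big[\lambda(h(\x_t),y_t)+\underbrace{\frac1{\eta k}\ln\frac1{f_h(y_t\mid\x_t)}}_{\textnormal{price of derandomizing}}\Big]+\Big(1+\frac1k\Big)\frac{\KL(\rho)}\eta+\frac1{\eta k}\ln\binom mk .
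\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:alg}. With $k=m$, Lemma~\ref{lem:main} bounds $\E[M_T]$, and with $k<m$ it gives a high probability bound. Once $k$ is a large multiple of $1/\eta$, the price of derandomizing is a small fraction of a log loss. Before using this we treat the simpler full information setting, which serves as a baseline.

\section{Full Information Multiclass Classification}\label{sec:full}

With full information all seeds can share one weight matrix, and a small modification of \textsc{Gaptron} suffices. The proofs for this section are in Appendix~\ref{app:full}.

\subsection{Oblivious Adversaries}

\begin{theorem}\label{th:fullobl}
Let $\ell_t$ be the hinge loss. For every $m\ge K$ there is a learner with $m$ seeds, running in time $O(dK)$ per round, such that for every sequence and every $\U$,
\[
\E[M_T]\le\sumT\ell_t(\U)+4KX^2\|\U\|^2 .
\]
If $m<K$ and $d\ge T\ge D^2X^2$, then every learner with $m$ seeds has $\regret_T\ge DX\sqrt T$ for some sequence and some $\U$ with $\|\U\|\le D$. The lower bound also holds for the smooth hinge loss.
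\end{theorem}

So $K-1$ seeds do not improve the rate of the \textsc{Perceptron}, while $K$ seeds already give the rate of \textsc{Gaptron}.

\subsection{Adaptive Adversaries}

An adaptive adversary learns about the seed from the predictions, so random bits get used up.

\begin{theorem}\label{th:fullada}
Let $\ell_t$ be the hinge loss. There is a learner with $\lceil\log_2K\rceil\lceil4KDX\sqrt{2T}\rceil$ random bits, running in time $O(dK)$ per round, such that $\regret_T^{\rm ad}\le4KD^2X^2$. If $d\ge T\ge D^2X^2$, then against every learner with $r$ random bits some adversary forces
\[
\regret_T^{\rm ad}\ge DX\sqrt T-\frac r{K\log_2K}.
\]
The lower bound also holds for the smooth hinge loss.
\end{theorem}

For large $T$, bounded regret therefore costs $\Theta(DX\sqrt T\,K\ln K)$ bits, with the right dependence on every parameter. The lower bound uses the entropy argument from repeated games with limited randomness \citep{neyman,budinich}.

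\section{Bandit Multiclass Classification}\label{sec:bandit}

The adversary is oblivious until Section~\ref{sec:ada}. The proofs for this section are in Appendix~\ref{app:bandit}.

\subsection{Logistic Loss}\label{sec:logistic}

Append a coordinate to each feature vector to obtain $\bar\x=(\x,\sqrt{X^2-\|\x\|^2})$, which has norm $X$. The experts are the matrices $\W\in\reals^{K\times(d+1)}$. Expert $\W$ predicts the top label of $\W\bar\x$, and its forecast is the softmax of $\W\bar\x$. Under the prior the entries of $\W$ are independent $\mathcal N(0,\frac1{\pi X^2})$, as in PAC-Bayesian margin bounds \citep{langford}.

\begin{theorem}\label{th:logistic}
Let $\ell_t$ be the logistic loss, and run Algorithm~\ref{alg:seedtron} with these experts and $\alpha=\frac18$. If $m=k\ge400K$, then for every sequence, every $T$, and every $\U$,
\[
\E[M_T]\le\sumT\ell_t(\U)+101\,KX^2\|\U\|^2 .
\]
In particular, $\lceil\log_2K\rceil+9$ random bits suffice. If instead $\delta\in(0,1)$, $m\ge400K/\delta$, and $k=\lceil\delta m\rceil$, then for every sequence and every $T$, with probability at least $1-\delta$,
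\[
M_T\le\inf_{\U}\Big\{\sumT\ell_t(\U)+101\,KX^2\|\U\|^2\Big\}+64K\ln\frac e\delta .
\]
\end{theorem}

The algorithm knows neither $T$ nor $\|\U\|$. Up to a constant factor, its regret equals the bound that \citet{vdh2020} proves with full information and unlimited randomness. Unlike \textsc{Gaptron}, it is far from efficient, since \eqref{eq:phi} sums over all label strings.

\subsection{Arbitrary Classes}\label{sec:general}

Lemma~\ref{lem:main} needs labels that compress well. If all we know is that some expert makes $L$ mistakes, describing the labels takes about $L\ln(KT/L)$ nats, and the lemma asks for a number of seeds that grows with $T$.

To avoid this, we let each seed update only once per long batch of mistakes, on a single representative mistake that it selects deterministically. Its sequence of states then has a short description, much as in a sample compression scheme \citep{littlestone}. The potential sums over these descriptions and takes the worst case over the label in each round.

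\begin{theorem}\label{th:general}
There is a universal constant $C$ with the following property. Let $\pi_1$ be any prior over experts on any feature space, let $\varepsilon\in(0,1]$, and let $m\ge CK\varepsilon^{-3}\ln(K/\varepsilon)$. For every $T$ there is a bandit learner with $m$ seeds such that, for every sequence and every $\rho$,
\[
\E[M_T]\le\sumT\E_{h\sim\rho}\big[\lambda_{1+\varepsilon,\,1/4}(h(\x_t),y_t)\big]+\frac{CmK^2\ln(KT)}{\varepsilon^4}\big(1+\KL(\rho)\big).
\]
\end{theorem}

Take the uniform prior on $N\ge2$ classifiers, the best of which makes $L^\star$ mistakes. Then $O(\log(K/\varepsilon))$ random bits, independently of $N$ and $T$, give
\[
\E[M_T]\le(1+\varepsilon)L^\star+\mathrm{poly}(K/\varepsilon)\ln N\ln(KT).
\]
Without randomness the coefficient of $L^\star$ is of order $K$ \citep{filmus}.

The coefficient cannot be $1$ with a bounded number of seeds. Take two labels and the two constant classifiers. Use label $2$ when all seeds predict $1$, and label $1$ otherwise. If label $y$ occurs $n_y$ times, then $\E[M_T]\ge n_2+n_1/m\ge\max\{(1+\frac1m)L^\star,\,T/m\}$, so $\E[M_T]-L^\star$ is linear in $T$. Some slack, such as the surrogate gap, is thus necessary for barely random learning.

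\subsection{Hinge and Smooth Hinge Losses}\label{sec:hinge}

When all scores are nearly tied, the gap between the hinge loss and the zero-one loss is only about $1/K$. Applying Theorem~\ref{th:general} with $\varepsilon\approx1/K$ would multiply the number of bits by four. This is why we allow the symbol $*$: the theorem keeps a discount of $1/(4K)$ on guesses even when $\varepsilon$ is constant.

\begin{theorem}\label{th:hinge}
Let $\ell_t$ be the hinge or smooth hinge loss. For every $T$ there is a bandit learner with $\log_2(K\ln K)+O(1)$ random bits such that, for every sequence and every $\U$,
\[
\E[M_T]\le\sumT\ell_t(\U)+O\big(K^5(1+X^2\|\U\|^2)\ln K\,\ln^2(KT)\big).
\]
\end{theorem}

In view of Theorem~\ref{th:fullobl}, bandit feedback costs at most $\log_2\ln K+O(1)$ extra bits.

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $\ell_t$ be any of the three losses and let $d=1$. For any collection of at most $K/8$ deterministic bandit learners, there is a sequence on which all of them err in every round, while $\sumT\ell_t(\U)\le\frac78T$ for some $\U$. Here $X\|\U\|=1$ for the hinge and smooth hinge losses, and $X\|\U\|=O(\ln^{3/2}K)$ for the logistic loss.
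\end{theorem}

The logistic regret thus drops from linear to bounded within a window of constantly many bits around $\log_2K$. Applied to a subset of the seeds, Theorem~\ref{th:lower} also shows that confidence $1-\delta$ requires at least $\lfloor K/8\rfloor/\delta$ seeds, which matches Theorem~\ref{th:logistic} for $K\ge8$.

\subsection{Adaptive Adversaries}\label{sec:ada}

\begin{theorem}\label{th:banditada}
Let $\ell_t$ be the hinge or smooth hinge loss, let $K\ge3$ and $DX\ge1$, and put $V=(DXT)^{2/3}$. There is a bandit learner with $O(K^{7/3}V\ln(KT))$ random bits such that
\[
\regret_T^{\rm ad}=O\big(K^3D^2X^2\ln(KT)\big).
\]
If $d\ge T\ge400D^2X^2$, then against every bandit learner with at most $V/9$ random bits some adversary forces $\regret_T^{\rm ad}\ge V/8$.
\end{theorem}

The proof also shows that the \textsc{Banditron} needs only $\widetilde O(T^{2/3})$ bits. If a random bit costs as much as a mistake, the \textsc{Perceptron} and the \textsc{Banditron} therefore have the optimal dimension-free rates against adaptive adversaries, the latter up to a logarithmic factor.

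\section{Conclusion}

Against an oblivious adversary, the surrogate gap can be exploited with roughly the randomness needed to draw one label, even under bandit feedback. Against an adaptive adversary, it takes about as many random bits as the classical algorithms have regret.

Several questions remain. Our bandit learners are inefficient, and we do not know how many bits a polynomial time learner needs. For the hinge losses our bandit bounds are polylogarithmic in $T$ rather than bounded, and we have not optimized their dependence on $K$. Finally, the adaptive lower bounds use high dimension and do not cover the logistic loss, so fewer bits may suffice in fixed dimension or for that loss.

\appendix

\section{Details of Section \ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma \ref{lem:base}]
Suppose that $j$ labels are inactive. The active labels then have total mass $Z\ge1-j\alpha/K\ge1-\alpha$, and $q(a)=p(a)/Z$ for active $a$. An active label satisfies $\eta\le\alpha p(a)$, so for $b\in[K]$,
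\[
c(b,a)\le\frac{\id[a=b]}{(1-\alpha)p(a)},\qquad c(*,a)=\frac1{Kp(a)-\eta}\le\frac1{(1-\alpha/K)Kp(a)} .
\]
This gives (i), and it gives (ii) for $b\in[K]$.

For $b=*$ let $j'=\max\{j,1\}$. At most $K-j'$ active labels differ from $y$, so
\[
\E_{a\sim q}\big[\id[a\ne y]c(*,a)\big]\le\frac{1-j'/K}{(1-j\alpha/K)(1-\alpha/K)}\le\frac{1-j'/K}{1-2\alpha j'/K}\le1-\frac{(1-2\alpha)j'}K\le1-\frac3{4K}.
\]

For (iii), the state after $J$ updates has total mass one, which means that
\[
(1-\eta)^J=\int\prod_{j=1}^J(1+\eta c_j(h))^{-1}\,\pi_1(dh).
\]
Apply \eqref{eq:dv} with $F=-\sum_j\ln(1+\eta c_j)$ and use $\ln(1-\eta)\le-\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
We first show that $\Phi_t\le\Phi_{t-1}$. Suppose that $\uu_t$ were uniform on $[0,1)^m$, and fix $I$, $h$, and $z$. The simulated states at the start of round $t$ do not depend on $\uu_t$. Hence the predictions $a_t^i(z)$ are independent, and each is distributed according to its own $q$. By Lemma~\ref{lem:base}(ii) and $1+v\le e^v$, the product over $i\in I$ in the $t$th factor of \eqref{eq:phi} has expectation at most one. The earlier factors do not depend on $z_t$, and $\sum_{z_t}f_h(z_t\mid\x_t)=1$. So the average of $\Phi_t$ over $\uu_t$ is at most $\Phi_{t-1}$, and so is its minimum.

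Thus $\Phi_T\le\Phi_0=1$. Keep only the term with the given $I$ and with $z=(y_1,\dots,y_T)$. For this string the simulated runs are the true runs. Let $A^i(h)$ be the sum of $\ln(1+\eta c_t^i(h,z))$ over the rounds in which seed $i$ errs. By \eqref{eq:dv},
\[
\E_{h\sim\rho}\sum_{i\in I}A^i(h)\le\sumT\E_{h\sim\rho}\Big[\eta k\,\lambda(h(\x_t),y_t)+\ln\frac1{f_h(y_t\mid\x_t)}\Big]+\KL(\rho)+\ln\binom mk .
\]
Lemma~\ref{lem:base}(iii) gives $\eta M_T^i\le\KL(\rho)+\E_{h\sim\rho}A^i(h)$. Sum over $i\in I$ and divide by $\eta k$.
\end{proof}

\section{Details of Full Information Multiclass Classification (Section \ref{sec:full})}\label{app:full}

Both upper bounds use the following learner, whose analysis follows the hinge loss analysis of \citet{vdh2020}. Let $\beta=1/(8K)$ and $\W_1=\bm0$. If $\mu_t^\star(\W_t)>\beta$, predict the top label. Otherwise \emph{guess}, from a distribution that gives each label probability at least $1/(2K)$. After a guess or a mistake, set $\W_{t+1}=\W_t-\beta X^{-2}\g_t$. Here $\g_t=(\e_a-\e_{y_t})\x_t^\top$, and $a$ is the highest scoring label other than $y_t$. In all other rounds set $\W_{t+1}=\W_t$.

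In an update round we have $\langle\g_t,\W_t\rangle=-\mu_t(\W_t,y_t)$, $\|\g_t\|^2\le2X^2$, and $1+\langle\g_t,\U\rangle\le\ell_t(\U)$. Telescoping $\|\W_t-\U\|^2$ therefore gives
\[
\sum_{t\text{ with an update}}\big(1-\mu_t(\W_t,y_t)-\beta\big)\le\sumT\ell_t(\U)+\frac{X^2\|\U\|^2}{2\beta}.
\]
The summand is at least $1$ for a mistake that is not a guess, and at least $1-2\beta$ for a guess. Let $N_0$ and $N$ count these two kinds of rounds, and let $\widehat M=N_0+(1-\frac1{2K})N$. Then, for all $\U$,
\begin{equation}\label{eq:credit}
\widehat M\le\sumT\ell_t(\U)+4KX^2\|\U\|^2-\frac N{4K}.
\end{equation}

Both lower bounds use $\x_t=X\e_t$ and $\U=\frac D{\sqrt T}\sum_t\e_{y_t}\e_t^\top$. Whatever the labels are, $\|\U\|=D$ and $\mu_t(\U,y_t)=DX/\sqrt T\le1$. So for both hinge losses,
\begin{equation}\label{eq:orth}
\sumT\ell_t(\U)\le T-DX\sqrt T .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:fullobl}]
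Let seed $i$ always guess the label congruent to $i$ modulo $K$. Each label has probability at least $\lfloor m/K\rfloor/m\ge1/(2K)$. The matrices $\W_t$ do not depend on the seed, so $\E[M_T]\le\widehat M$, and \eqref{eq:credit} gives the upper bound.

If $m<K$, simulate all seeds and let $y_t$ be a label that none of them predicts. Then $M_T=T$, and \eqref{eq:orth} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fullada}]
Spend $\lceil\log_2K\rceil$ fresh bits on each guess, mapping the bit strings onto $[K]$. After $n=\lceil4KDX\sqrt{2T}\rceil$ guesses, switch to a new \textsc{Perceptron}. A guess is correct with conditional probability at least $1/(2K)$, so the expected number of mistakes before the switch is at most $\E[\widehat M]$.

The \textsc{Perceptron} starts at $\bm0$, predicts its top label $y_t^\star$, and adds $\g_t'=(\e_{y_t}-\e_{y_t^\star})\x_t^\top$ to its weights. For every $\U$,
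\begin{equation}\label{eq:perc}
\id[y_t^\star\ne y_t]-\ell_t(\U)\le\langle\U,\g_t'\rangle,\qquad\langle\W_t,\g_t'\rangle\le0 .
\end{equation}
The second inequality gives $\|\sum_t\g_t'\|\le X\sqrt{2T}$, so by the first the regret after the switch is at most $DX\sqrt{2T}$. If the switch occurs, then $N=n$, and the last term of \eqref{eq:credit} cancels this amount. This proves the upper bound.

For the lower bound, let $P_t$ be the distribution of the $t$th prediction given the earlier ones. The adversary picks a label $y_t$ that minimizes $P_t$. Then $P_t$ is a mixture in which the uniform distribution has weight $KP_t(y_t)$. By concavity, its entropy is at least $P_t(y_t)K\log_2K$ bits. The sequence of predictions is a function of the seed, so the chain rule gives $K\log_2K\cdot\E\sum_tP_t(y_t)\le r$. Hence $\E[M_T]\ge T-r/(K\log_2K)$, and \eqref{eq:orth} finishes the proof.
\end{proof}

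\section{Details of Bandit Multiclass Classification (Section \ref{sec:bandit})}\label{app:bandit}

\subsection{Details of Section \ref{sec:logistic}}

\begin{proof}[Proof of Theorem \ref{th:logistic}]
Let $\rho$ be the prior shifted by $\U$, padded with a zero column. Then $\KL(\rho)=\frac\pi2X^2\|\U\|^2$. Fix a round and write $y=y_t$, $z_a=\langle\U^y-\U^a,\x_t\rangle$, and $S=\sum_{a\ne y}e^{-z_a}$, so that $\ell_t(\U)=\log_2(1+S)$. Under $\rho$, the scores are those of $\U$ plus independent variables $\zeta_a\sim\mathcal N(0,1/\pi)$.

For $a\ne y$, the difference $\zeta_a-\zeta_y$ has variance $2/\pi$. The function $z\mapsto\ln\Prob(\zeta_a-\zeta_y\ge z)$ is concave, and at zero it has value $-\ln2$ and derivative $-1$. Hence $\Prob(\zeta_a-\zeta_y\ge z)\le e^{-z}/2$ for all real $z$. By a union bound and concavity of the logarithm,
\[
\Prob_{h\sim\rho}(h(\x_t)\ne y)\le\min\{1,S/2\}\le\log_3(1+S)=\frac{\ell_t(\U)}{\log_23}.
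\]
By the inequalities of Jensen and Bernoulli,
\[
\E_{h\sim\rho}\ln\frac1{f_h(y\mid\x_t)}\le\ln(1+e^{1/\pi}S)\le e^{1/\pi}\ln(1+S)\le\ell_t(\U).
\]
These experts never output $*$, and $\eta=1/(64K)$. So the $t$th summand in Lemma~\ref{lem:main} is at most
\[
\Big(\frac{64}{49\log_23}+\frac{64K}k\Big)\ell_t(\U)\le(0.83+0.16)\,\ell_t(\U)\le\ell_t(\U).
\]
Since $(1+1/k)\,32\pi\le101$, every set $I$ of $k$ seeds satisfies
\[
\frac1k\sum_{i\in I}M_T^i\le\inf_{\U}\Big\{\sumT\ell_t(\U)+101KX^2\|\U\|^2\Big\}+\frac{64K}k\ln\binom mk .
\]
For $k=m$ this is the first claim. In general, at most $k-1$ seeds can exceed the right side. For $k=\lceil\delta m\rceil$ we have $k-1<\delta m$ and $\frac1k\ln\binom mk\le\ln(e/\delta)$, which gives the second claim.
\end{proof}

\subsection{Details of Section \ref{sec:general}}

The next lemma allows the label to be chosen after all seeds have made their draws.

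\begin{lemma}\label{lem:round}
Fix a feature vector, $b\in[K]\cup\{*\}$, and any $m$ states of the base learner, with associated quantities $p^i,q^i,c^i$. Let $a^i\sim q^i$ be independent and put
\[
G=\max_{y\in[K]}\Big\{\frac1m\sum_{i=1}^m\id[a^i\ne y]\big(c^i(b,a^i)-\tau\big)-\lambda_{1+6\alpha,\,1/2}(b,y)\Big\}.
\]
There is a universal constant $C_0$ such that $\E[e^{\alpha G}]\le1$ whenever $m\ge C_0K\alpha^{-3}\ln(K/\alpha)$.
\end{lemma}

\begin{proof}
Write $Y_i=c^i(b,a^i)$ and $S=\frac1m\sum_iY_i$.

\emph{The case $b\in[K]$.} Let $Q=|\{i:a^i\ne b\}|$. The term $y=b$ in the maximum equals $-\tau Q/m$, and every other term is at most $S-1-6\alpha$. Let $\mathcal E=\{S>1+5\alpha\}$. Outside $\mathcal E$ we have $G\le-\tau Q/m$, because $\alpha\ge\tau$. On $\mathcal E$ we have $G\le S-1-5\alpha$. Hence
\begin{equation}\label{eq:split}
\E[e^{\alpha G}]\le\E\big[e^{-\alpha\tau Q/m}\big]+\E\big[\id_{\mathcal E}\,e^{\alpha(S-1-5\alpha)}\big].
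\end{equation}
If $p^i(b)\ge1-2\alpha$ for all $i$, then $Y_i\le\frac1{(1-\alpha)(1-2\alpha)}\le1+5\alpha$. In that case $\mathcal E$ is empty and we are done.

Otherwise some $i$ has $q^i(b)\le\frac{1-2\alpha}{1-\alpha}\le1-\alpha$, so $\Prob(Q\ge1)\ge\alpha$. The first term of \eqref{eq:split} is then at most
\[
1-\alpha\big(1-e^{-\alpha\tau/m}\big)\le1-\frac{\alpha^3}{2Km}.
\]
For the second term let $\theta=\alpha^2/(4K)$. By Lemma~\ref{lem:base}, $0\le\theta Y_i\le\alpha/2$ and $\E[Y_i]\le(1-\alpha)^{-2}\le1+3\alpha$. Since $e^v\le1+v+v^2$ on $[0,1]$,
\[
\E[e^{\theta Y_i}]\le e^{\theta(1+\alpha/2)(1+3\alpha)}\le e^{\theta(1+4\alpha)}.
\]
As $m\theta\ge\alpha$, the second term is at most $\E[e^{m\theta(S-1-5\alpha)}]\le e^{-m\alpha^3/(4K)}$. With $v=m\alpha^3/K$, it remains to check that $ve^{-v/4}\le\alpha^6/(2K^2)$. This holds for all $v\ge C_0\ln(K/\alpha)$ if $C_0$ is large enough.

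\emph{The case $b=*$.} Let $R_y=\frac1m\sum_i\id[a^i=y]Y_i$. Lemma~\ref{lem:base}(ii) gives $\E[S-R_y]\le1-\frac3{4K}$, so
\[
G\le S-\E[S]+\max_y\big(\E[R_y]-R_y\big)-\frac1{4K}.
\]
Independent nonnegative random variables $Z_i$ satisfy
\[
\Prob\Big(\sum_i(\E[Z_i]-Z_i)\ge v\Big)\le\exp\Big(-\frac{v^2}{2\sum_i\E[Z_i^2]}\Big)
\]
for all $v>0$ \citep{maurer}. By Lemma~\ref{lem:base}(i), $Z_i=\id[a^i=y]Y_i$ has $\E[Z_i^2]\le4/(\alpha K)$. Take $v=m/(8K)$ and a union bound over $y$. Except with probability $Ke^{-m\alpha/(512K)}$, we get $G\le S-\E[S]-\frac1{8K}$.

We always have $\alpha G\le\alpha S\le2$. Since $\alpha Y_i\in[0,2]$, Hoeffding's lemma gives $\E[e^{\alpha(S-\E[S])}]\le e^{1/(2m)}$. Therefore
\[
\E[e^{\alpha G}]\le\exp\Big(\frac1{2m}-\frac\alpha{8K}\Big)+e^2K\exp\Big(-\frac{m\alpha}{512K}\Big).
\]
For large enough $C_0$ the two terms are at most $1-\frac\alpha{32K}$ and $\frac\alpha{32K}$.
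\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Let $\alpha=\varepsilon/8$ and $B=\lceil m\ln(2KT^2)/(\alpha\tau)\rceil$. For large enough $C$, Lemma~\ref{lem:round} applies. Seed $i$ starts in state $\pi_1$ and predicts $a_t^i=\Draw(\pi_t^i,\x_t,u_t^i)$. Write $c_t^i(h)$ for its charge $c(h(\x_t),a_t^i)$. We specify the updates first and then the vectors $\uu_t$.

\emph{Step 1: rare updates.} A seed keeps its state fixed until it has collected a batch of $B$ new mistakes. It then selects one round $s$ of the batch and applies $\Update(\cdot,\x_s,a_s^i)$. To select $s$, it maintains
\[
\Psi^i=\int\prod_{\text{finished batches}}\big(1+\eta c^i_{\rm selected}(h)\big)\exp\Big(-\frac\eta B\sum_{s\in\text{batch}}c_s^i(h)\Big)\,\pi_1(dh),
\]
which depends only on its own observations. For each $h$, the average of the new factor over the $B$ possible selections has the form $(1+v)e^{-v}\le1$. The seed takes the first selection that does not increase $\Psi^i$, so $\Psi^i\le1$ at all times.

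Let $J_i=\lfloor M_T^i/B\rfloor$ be the number of updates. Combining Lemma~\ref{lem:base}(iii) with \eqref{eq:dv} applied to $\Psi^i$, and using that charges are nonnegative, we get
\[
\eta J_i\le2\,\KL(\rho)+\frac\eta B\,\E_{h\sim\rho}\sumT\id[a_t^i\ne y_t]\,c_t^i(h).
\]
Consequently,
\begin{equation}\label{eq:lazy}
M_T^i\le B+\frac{2B}\eta\KL(\rho)+\E_{h\sim\rho}\sumT\id[a_t^i\ne y_t]\,c_t^i(h).
\end{equation}

\emph{Step 2: common draws.} A \emph{record} is a list of $J\ge0$ triples $(t_j,s_j,a_j)\in[T]^2\times[K]$ with $t_1<\dots<t_J$ and $s_j\le t_j$. Give it weight $\frac12(2KT^2)^{-J}$. There are finitely many records, and their weights sum to at most one.

A record defines a state for each round $t$. Start from $\pi_1$ and apply $\Update(\cdot,\x_{s_j},a_j)$ in order for all $j$ with $t_j<t$, skipping any update whose label is not active. This state depends only on the record and on $\x_1,\dots,\x_{t-1}$.

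For an $m$-tuple $\omega$ of records, let $w(\omega)$ be the product of their weights. Let $G_t(h,\omega)$ be the quantity $G$ of Lemma~\ref{lem:round} for the feature vector $\x_t$, the advice $b=h(\x_t)$, the $m$ states that $\omega$ defines for round $t$, and the labels that $\Draw$ produces from these states and $\uu_t$. Define
\[
\Phi'_t=\sum_\omega w(\omega)\int\exp\Big(\alpha\sum_{s=1}^tG_s(h,\omega)\Big)\,\pi_1(dh).
\]
This depends only on $\x_1,\dots,\x_t$ and $\uu_1,\dots,\uu_t$. Every seed lets $\uu_t$ be its lexicographically first minimizer, so all seeds agree on $\uu_t$. By Lemma~\ref{lem:round}, the average of $\Phi_t'$ over uniform $\uu_t$ is at most $\Phi'_{t-1}$. Hence $\Phi_T'\le\Phi_0'\le1$.

\emph{Step 3: combining the bounds.} Let $\omega$ list the updates that the seeds actually make, with $t_j$ the round in which a batch ends and $s_j$ the selected round. The states defined by $\omega$ are then the true states. Write $\overline M=\E[M_T]$. By the choice of $B$,
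\[
\ln\frac1{w(\omega)}=m\ln2+\sum_iJ_i\ln(2KT^2)\le m+\alpha\tau\overline M .
\]
Keeping only this $\omega$ in $\Phi_T'\le1$ and applying \eqref{eq:dv} gives
\[
\E_{h\sim\rho}\sumT G_t(h,\omega)\le\frac{\KL(\rho)+m}\alpha+\tau\overline M .
\]
Bound each $G_t$ from below by its term $y=y_t$, and use the average of \eqref{eq:lazy} over $i$. This yields
\[
(1-2\tau)\overline M\le\sumT\E_{h\sim\rho}\big[\lambda_{1+6\alpha,\,1/2}(h(\x_t),y_t)\big]+\frac{\KL(\rho)+m}\alpha+B+\frac{2B}\eta\KL(\rho).
\]
Because $\alpha\le\frac18$ and $2\tau\le\min\{\alpha,\frac1{4K}\}$,
\[
\frac{1+6\alpha}{1-2\tau}\le1+8\alpha=1+\varepsilon,\qquad\frac{1-\frac1{2K}}{1-2\tau}\le1-\frac1{4K}.
\]
Dividing by $1-2\tau$ and noting that $B/\eta=O(mK^2\alpha^{-4}\ln(KT))$ finishes the proof.
\end{proof}

\subsection{Details of Section \ref{sec:hinge}}

For $\W\in\reals^{K\times d}$ and $s\in[0,\frac12]$, let the expert $h_{\W,s}$ output the top label of $\W$ if its margin exceeds $s$, and $*$ otherwise. Under the prior, $s$ is uniform, and independently the entries of $\W$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma^{-2}=128K^2X^2\ln(2KT)$. Let $\rho_{\U}$ be the prior with $\W$ shifted by $\U$.

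\begin{lemma}\label{lem:hinge}
Let $\ell_t$ be the hinge loss. For every sequence and every $\U$,
\[
\sumT\E_{h\sim\rho_{\U}}\big[\lambda_{4/3,\,1/4}(h(\x_t),y_t)\big]\le\sumT\ell_t(\U)+2,\qquad\KL(\rho_{\U})=64K^2X^2\|\U\|^2\ln(2KT).
\]
\end{lemma}

\begin{proof}
The relative entropy is $\|\U\|^2/(2\sigma^2)$. Let $\nu=1/(4K)\le1/8$. Fix $t$ and $\W$, write $\mu=\mu_t(\W,y_t)$ and $\mu^\star=\mu_t^\star(\W)$, and average over $s$. The expert outputs a label with probability $\min\{1,2\mu^\star\}$.

If $y_t$ is the top label, the average loss is $(1-2\mu)_+(1-\nu)\le(1-\nu-\mu)_+$. Otherwise it is at most
\[
1-\nu+2\mu^\star\big(\tfrac13+\nu\big)\le1-\nu+\mu^\star\le1-\nu-\mu .
\]
Under $\rho_{\U}$, every score of $\W$ is within $\nu/2$ of the corresponding score of $\U$, except with probability at most $2K\exp(-\nu^2/(8\sigma^2X^2))=1/T$. When this holds, $\mu\ge\mu_t(\U,y_t)-\nu$, and so $(1-\nu-\mu)_+\le\ell_t(\U)$. The exceptional event contributes at most $4/(3T)$ per round.
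\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hinge}]
Apply Theorem~\ref{th:general} to these experts with $\varepsilon=1/3$ and $\rho=\rho_{\U}$. Let $m$ be the smallest admissible power of two, so that $m=O(K\ln K)$, and use Lemma~\ref{lem:hinge}. For the smooth hinge loss, use $\rho_{2\U}$.
\end{proof}

\subsection{Details of Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\x_t=X$ for all $t$. Simulate the learners, always telling them that they are wrong, and let $A_t$ be the set of their predictions in round $t$. Any labels with $y_t\notin A_t$ for all $t$ produce exactly these runs.

For the hinge losses, pick a label $a$ that lies in at most $T/8$ of the sets $A_t$. Let $y_t=a$ when $a\notin A_t$, and let $y_t$ be any label outside $A_t$ otherwise. The score vector $\e_a$ has loss $0$ when $y_t=a$ and at most $3$ otherwise, for a total of at most $3T/8$.

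For the logistic loss, rank the labels in uniformly random order. Let $y_t$ be the first label outside $A_t$ and let $j_t$ be its rank. Then $\E[j_t-1]=|A_t|/(K-|A_t|+1)\le1/7$, so we can fix a ranking with $\sum_t(j_t-1)\le T/7$. Let $J=\lceil\log_4(6K)\rceil$, and give the label of rank $j$ the score $(J+1-j)_+\ln4$. This score vector has norm $O(J^{3/2})$. The exponentials of the scores sum to at most $\frac43\,4^J+K\le\frac32\,4^J$. Hence $\ell_t(\U)\le\log_2\frac32+2(j_t-1)$, and the total loss is at most $(\log_2\frac32+\frac27)T\le\frac78T$.
\end{proof}

\subsection{Details of Section \ref{sec:ada}}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:banditada}]
It suffices to treat the hinge loss. Let $V'=K^{1/3}V$ and $n=\lceil256K^2V'\rceil$. The learner has two phases, and the regret is at most the sum of their regrets. We first allow exact sampling.

\emph{Phase 1.} Run the base learner on the experts of Lemma~\ref{lem:hinge}, with $\alpha=1/32$, fresh draws, and an update after every mistake. Stop after the $n$th round that has at least two active labels. Let $M'$ be the number of mistakes in this phase, and let $P$ be the probability that phase 2 is reached. A round with two active labels is a mistake with conditional probability at least $\tau$, so $\E[M']\ge\tau nP$.

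With sums and products over the rounds of phase 1, define
\[
Z=\int\prod_t\big(1+\eta\,\id[a_t\ne y_t]\,c_t(h)\big)\,e^{-\eta\lambda(h(\x_t),y_t)}\,\pi_1(dh).
\]
By Lemma~\ref{lem:base}(ii), $Z$ is the value of a stopped positive supermartingale that starts at one. So $\E[\ln Z]\le0$. By Lemma~\ref{lem:base}(iii) and \eqref{eq:dv}, on every run and for all $\U$ at once,
\[
M'\le\sum_t\E_{h\sim\rho_{\U}}[\lambda(h(\x_t),y_t)]+\frac{2\,\KL(\rho_{\U})+\ln Z}\eta .
\]
For $\alpha=1/32$ we have $(1+\frac1{2K})\lambda\le\lambda_{4/3,\,1/4}$. Multiply the last display by $1+\frac1{2K}$, apply Lemma~\ref{lem:hinge}, and take expectations. The regret of phase 1 is at most
\[
O\big(K^3D^2X^2\ln(KT)\big)-\frac{\E[M']}{2K}\le O\big(K^3D^2X^2\ln(KT)\big)-4V'P .
\]

\emph{Phase 2.} Run the following form of the \textsc{Banditron}, starting from zero weights, with $\gamma=\min\{1,V'/T\}$. With probability $\gamma$, explore by predicting a uniform label. Otherwise predict the top label $y_t^\star$. With $\g_t'$ as in \eqref{eq:perc}, let $\hat\g_t=(K/\gamma)\g_t'$ after a correct exploration and $\hat\g_t=\bm0$ otherwise. Add $\hat\g_t$ to the weights.

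Given the past, $\hat\g_t$ has mean $\g_t'$ and second moment at most $2KX^2/\gamma$. Moreover, $\langle\W_t,\hat\g_t\rangle\le0$. So both $\E\|\sum_t\hat\g_t\|^2$ and $\E\|\sum_t(\g_t'-\hat\g_t)\|^2$ are at most $2KX^2T/\gamma$. By \eqref{eq:perc}, given that phase 2 is reached, its regret is at most
\[
\min\big\{T,\ \gamma T+2DX\sqrt{2KT/\gamma}\big\}\le4V'.
\]
The negative term from phase 1 cancels this.

\emph{Counting bits.} Phase 1 makes at most $n$ nontrivial draws. In phase 2, draw the exploration labels and the waiting times between explorations, truncated at $T+1$. By a Chernoff bound, there are at most $6V'+\log_2T$ explorations except with probability $1/T$. If this number is exceeded, stop exploring.

Each draw has at most $K+T$ outcomes, and there are $O(T)$ draws. Replace each by inverse transform sampling with $O(\ln(KT))$ fair bits. The modified learner can be coupled with the exact one so that they agree except with probability $2/T$. The realized regret lies in $[-T,T]$, so its expectation changes by at most $4$. The total number of bits is $O((n+V'+\ln T)\ln(KT))=O(K^{7/3}V\ln(KT))$.
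\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:banditada}]
Let the learner have $r\le V/9$ bits and let $n=\lfloor V/9\rfloor\ge r$. The assumptions give $49D^2X^2\le V\le T$. Hence $\Delta=DX/\sqrt n\le\frac12$ and $B=\lfloor T/(2n)\rfloor\ge T/(4n)$.

The adversary tracks the seeds that are consistent with the predictions so far. In each round, call the most common prediction among these seeds the \emph{favourite}, with ties broken in a fixed way. Call any other prediction a \emph{deviation}. A deviation at least halves the number of consistent seeds, so there are at most $r$ deviations. The adversary never uses the favourite as the label, so $M_T\ge T-r$.

Play proceeds in blocks, and block $j$ uses the feature vector $X\e_j$. A block ends immediately after a deviation, or after $B$ rounds without one. In the second case it is \emph{complete}. A learner that does not deviate is always told that it is wrong. So at the start of a block, before choosing any labels, the adversary can compute the $B$ favourites that will occur if the block is completed. It picks a label $a_j$ that appears at most $B/K\le B/3$ times among them. Within the block it uses the label $a_j$ unless $a_j$ is the favourite, in which case it uses any other label.

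The $n$th complete block ends within $n+r\le2n$ blocks, and hence within $T$ rounds. From then on the adversary uses $\x_t=\bm0$. Let
\[
\U=\frac D{\sqrt n}\sum_{j\text{ complete}}\e_{a_j}\e_j^\top ,
\]
which has norm $D$. Outside complete blocks its loss is $1$. In a complete block the true label has margin $\Delta$ in at least two thirds of the rounds and margin $-\Delta$ in the rest. The average hinge loss there is at most $1-\Delta/3$. The average smooth hinge loss is at most $1-\frac23\Delta(1-\Delta)\le1-\Delta/3$. So for every seed,
\[
M_T-\sumT\ell_t(\U)\ge\frac{nB\Delta}3-r\ge\frac{DXT}{12\sqrt n}-r\ge\frac V4-\frac V9\ge\frac V8 .\qedhere
\]
\end{proof}

\end{document}
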